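# Testability of Missing at Random under Missingness Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing at random (MAR) is usually regarded as an assumption that data cannot refute. We ask whether this remains so under missingness interference, where a unit's outcome depends on which of its affectors are missing. For finite outcomes, and mechanisms defined at every value of the counterfactuals, we show that MAR is testable if and only if the affector network contains a certain configuration of four units. Among symmetric networks, MAR is untestable exactly on the threshold graphs. The testable implications are Bell inequalities, and never equalities. We then determine how far an observed law can lie from the MAR model in Kullback–Leibler divergence. For a $\Delta$-regular network with $n$ units and $\gamma$ dominating sets, the answer is $\log(\gamma/2^\Delta)$ to within $\log n$. For $m$ dyads it is exactly $\log\{3^m/(2m+1)\}$, and for an arbitrary network it is given exactly by a finite game. Finally, we apply the results to longitudinal i.i.d. data.

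## 1. Introduction

Analyses of incomplete data commonly assume that the data are missing at random [1]. In finite sample spaces, every observed data law is compatible with this assumption [2]. Work on testing has therefore concentrated on other models, such as missing completely at random (MCAR) [3] and graphical missing not at random models [4]; see [5] for a recent general account. For more general forms of coarsening, the analogue of MAR can have observable consequences [6, 7], and it matters whether the assumption is imposed everywhere or only on the support of the data [8].

Srinivasan, Bhattacharya, Nabi, Ogburn and Shpitser [9] introduced *missingness interference*. In their model a unit has one counterfactual outcome for each missingness pattern of its *affectors*. A participant in an exercise program, for instance, has one result if her partner attends and another if he does not. They study identification of *single-world* laws, which involve only counterfactuals that can be observed together. Related effects of missingness on other variables are studied in [10].

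This model has no complete cases in the usual sense, since even a fully observed block reveals only some of the counterfactuals. The model nevertheless asserts that all of them have a joint law. We ask whether that assertion makes MAR refutable, on which networks, and by how much.

The question is connected to Bell's theorem. Consistent marginals always have a joint law when their overlaps are acyclic, and may fail to have one otherwise [11, 12]. The failure has been measured by relative entropy, which has been computed for particular families of marginals [13, 14]. Evans [15] characterizes the hidden variable DAGs that imply inequality constraints. That criterion does not settle our question, because it does not use the determinism of observed proxies: two confounded units with no interference already have the DAG of a Bell experiment. To our knowledge, neither the networks that make MAR testable nor the largest possible evidence against it has been determined.

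Sec. 2 gives the background. Sec. 3 describes the observed data implications of MAR, with examples. The main results are in Sec. 4, and Sec. 5 applies them to i.i.d. data. Sec. 6 discusses limitations. Proofs are collected in the Appendix.

## 2. Missingness Interference, Missing at Random, and Testability

### 2.1 Missingness Interference

We observe i.i.d. blocks of $n$ units. The *affector network* $D$ is a directed graph without loops, in which $k\to i$ means $k\in\mathrm{aff}(i)$. Outcomes take values in a set $\mathcal Z$ of size $d\ge2$. Fully observed covariates are suppressed, and all statements may be read within their strata.

We identify a value $\mathbf r$ of the missingness indicators $\mathbf R$ with the *pattern* $T=\{i:r_i=0\}$ of absent units. A *version* is a pair $v=(i,M)$ with $M\subseteq\mathrm{aff}(i)$. The variable $X_v$ is the outcome of $i$ had it been present and had exactly the affectors in $M$ been absent. This is $Z_i^{(1,\mathbf r_{\mathrm{aff}(i)})}$ in the notation of [9]. The set $\mathcal V$ of versions has size $N=\sum_i2^{|\mathrm{aff}(i)|}$, and pattern $T$ *reveals* the versions

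$$V_T=\{(i,\,T\cap\mathrm{aff}(i)):i\notin T\}.$$

For $x\in\mathcal Z^{\mathcal V}$, let $x[T]$ be its restriction to $V_T$. A *target law* $q$ is any distribution of $X$, and $q_T$ is the single-world law of $X[T]$. A *full law* is a distribution of $(X,\mathbf R)$. An *observed law* $P$ is a distribution on pairs $(T,z)$ with $z\in\mathcal Z^{V_T}$. We write $Z_i$ for the outcome recorded for a present unit $i$.

### 2.2 Missing at Random

A *MAR mechanism* is a collection $\pi$ of functions $\pi_T:\mathcal Z^{V_T}\to[0,1]$ satisfying

$$\sum_T\pi_T(x[T])=1\qquad\text{for every }x\in\mathcal Z^{\mathcal V}.\tag{1}$$

Here $\pi_T(x[T])$ is the probability of pattern $T$ given $X=x$. The mechanism is MCAR if each $\pi_T$ is constant. The *MAR model* $\mathcal M_d(D)$ is the compact set of observed laws

$$(\pi q)(T,z)=\pi_T(z)\,q_T(z).$$

This definition lets attendance depend on recorded outcomes. It is therefore broader than the MAR condition in Theorem 3 of [9], which allows dependence on covariates only.

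We impose (1) at every $x$, as a structural equation for $\mathbf R$ would. Equivalently, $\mathcal M_d(D)$ is the closure of the observed laws of MAR full laws with a positive target law. The convention matters. If (1) is required only on the support of a freely chosen $q$, every observed law can be fitted [2, 5]. Theorem 1(c) gives a reading of our results that does not depend on the convention.

### 2.3 Testability

Since $\mathcal M_d(D)$ is closed, any law outside it can be consistently distinguished from it [5]. We call MAR *testable* if such a law exists. To measure the evidence against MAR, define

$$e(P)=\min_{P'\in\mathcal M_d(D)}\mathrm{KL}(P\,\|\,P'),\qquad \kappa_d(D)=\sup_Pe(P),\qquad\kappa(D)=\sup_d\kappa_d(D).$$

At the empirical law, $e$ is the log likelihood ratio statistic divided by the number of blocks. Thus $\kappa_d(D)$ is the most evidence per block that any data set can supply.

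## 3. Observed Data Implications of Missing at Random

Let $Q=(Q_T)$ be a family of distributions on the spaces $\mathcal Z^{V_T}$. We call $Q$ *coherent* if $Q_T$ and $Q_{T'}$ always have the same margin on $V_T\cap V_{T'}$. We call it *realizable* if some target law has $q_T=Q_T$ for all $T$. Realizable families form a polytope inside the polytope of coherent families. The inequalities that cut it out are Bell inequalities, with missingness indicators in the role of measurement settings.

An observed law is *coherent* if it has the form $(\mu Q)(T,z)=\mu_TQ_T(z)$, with $\mu$ a distribution on patterns and $Q$ coherent. Such a law passes every check of MCAR that compares the distribution of the same counterfactuals across patterns.

**Theorem 1.** *Let $D$ be any affector network.*

*(a) Every positive observed law has a unique factorization $P=\pi Q$ into a MAR mechanism and a coherent family. The factor $Q$ maximizes $\sum_{T,z}P(T,z)\log Q_T(z)$ over coherent families. Moreover, $P\in\mathcal M_d(D)$ if and only if $Q$ is realizable, and then the single-world laws are identified by $q_T=Q_T$.*

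*(b) The model $\mathcal M_d(D)$ has nonempty interior in the simplex of observed laws, so it implies no equality constraint.*

*(c) If $P=\mu Q$ is coherent, then*

$$e(P)=\min_q\sum_T\mu_T\,\mathrm{KL}(Q_T\,\|\,q_T)=\min I(\mathbf R;X),$$

*where $I$ is mutual information and the last minimum is over all full laws with observed law $P$.*

Part (a) adapts the likelihood argument of [2], maximizing over coherent families in place of target laws. The second equality in (c) is due to Grudka et al. [14].

Every lower bound in Sec. 4 is proved with a coherent law. By (c), those results therefore also say how strongly missingness can be forced to depend on the counterfactuals when all comparisons across patterns show nothing.

We illustrate with three networks.

**Scenario 1 (no interference).** The pattern $T=\emptyset$ reveals every version. Each coherent family is realized by $q=Q_\emptyset$, and we recover the classical untestability of MAR.

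**Scenario 2 (one dyad).** Two partners affect each other. The sets $V_T$ are pairwise disjoint, so the product of the $Q_T$ realizes any family. MAR is again untestable.

**Scenario 3 (two dyads).** A class contains the couples $\{1,2\}$ and $\{3,4\}$, and the analyst assumes that only partners affect each other. Outcomes are binary and may be dependent across the class. The four equations

$$Z_1\oplus Z_3=\mathbb I(T=\{2,4\}),\qquad T\subseteq\{2,4\},$$

involve two versions of each of $Z_1$ and $Z_3$, and each version appears twice. Adding them modulo 2 gives $0=1$, so at most three can hold. Hence MAR implies

$$\sum_{T\subseteq\{2,4\}}Q_T\big(Z_1\oplus Z_3=\mathbb I(T=\{2,4\})\big)\le3.\tag{2}$$

This is the CHSH inequality [16], applied to the factor $Q$ of Theorem 1.

Now suppose that the indicators, $Z_1$, $Z_2$ and $Z_4$ are independent fair bits, and that

$$Z_3=Z_1\oplus(1-R_2)(1-R_4)\oplus\epsilon,$$

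where $\epsilon$ is an independent Bernoulli$(\eta)$ error with $0<\eta<1/4$. The outcomes of absent units are then deleted. This is a noisy Popescu–Rohrlich box [17]. Unit 2 influences unit 3, but the observed law is positive and coherent for the assumed network, so no comparison across patterns detects the influence. The left side of (2) equals $4(1-\eta)>3$, and MAR is refuted.

## 4. Testability in Entangled Missingness Models

### 4.1 Networks on Which MAR Is Testable

A *switch* consists of four distinct units $k,i,l,j$ such that

$$k\to i,\qquad l\to j,\qquad k\not\to j,\qquad l\not\to i.$$

Other edges among the four units are unrestricted. Scenario 3 contains a switch, and switches are the only source of testability.

**Theorem 2.** *For every $d\ge2$, the following are equivalent.*

1. *$D$ has no switch.*
2. *Every coherent family is realizable.*
3. *MAR is untestable.*

*If $D$ has a switch, then $\kappa_d(D)\ge\log(4/3)$.*

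In a symmetric network a switch is an alternating four-cycle. The graphs without one are the *threshold graphs*, which are built by repeatedly adding a vertex joined to all or to none of the earlier vertices [18]. Thus MAR is untestable on stars and complete networks. It is testable whenever some four units induce two disjoint edges, a path or a cycle. It is untestable on every network with at most three units, including the dyads and the simulation model of [9].

Testability is not monotone in $D$. Adding affectors allows more single-world families, but it also imposes (1) on a larger space and so allows fewer mechanisms.

### 4.2 The Evidence Available Against MAR

Call a pattern *dominating* if every absent unit affects at least one present unit, and let $\gamma=\gamma(D)$ be the number of such patterns. For a symmetric network, $\gamma$ is the number of dominating sets.

**Theorem 3.** *(a) For every network,*

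$$\log\frac{\gamma}{N}\;\le\;\kappa(D)\;\le\;\log\min\Big\{\gamma,\ \sum_i2^{\,n-1-|\mathrm{aff}(i)|}\Big\}.$$

*(b) If all in-degrees and out-degrees equal $\Delta$, then*

$$\Big|\kappa(D)-\log\frac{\gamma}{2^\Delta}\Big|\le\log n.$$

*(c) If $D$ is a disjoint union of switch-free networks with $\gamma_1,\dots,\gamma_m$ dominating patterns, then*

$$\kappa(D)=\log\frac{\prod_j\gamma_j}{1+\sum_j(\gamma_j-1)}.$$

A household of $h$ units who all affect one another has $2^h-1$ dominating patterns. Part (c) therefore covers every block made up of households, and for $m$ dyads it gives $\log\{3^m/(2m+1)\}$. Two disjoint directed edges give $\log(4/3)$, so the constant in Theorem 2 is best possible.

Part (b) holds at every density. Part (a) also covers random networks. If edges occur independently with a fixed probability $\rho\in(0,1)$, then with probability tending to one all degrees are $\rho n+o(n)$ and $\gamma\ge2^{n-1}$. Hence $\kappa(D)/n\to(1-\rho)\log2$ in probability.

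Theorem 3 lets the number of outcome levels grow with the network. For sparse networks, a number of levels that does not depend on $n$ already gives nearly the full evidence per unit.

**Theorem 4.** *For each $\Delta$ there is a constant $C_\Delta$ with the following property. If all in-degrees and out-degrees are at most $\Delta$ and $3\le d\le2^n$, then*

$$\log\gamma-C_\Delta\,n\,\frac{\log\log d}{\log d}\;\le\;\kappa_d(D)\;\le\;\log\gamma.$$

### 4.3 Arbitrary Networks

Let $H$ be the graph on $\mathcal V$ that joins two versions when some pattern reveals both. A graph is *chordal* if it has no chordless cycle of length at least four. A spanning subgraph $F$ of $H$ *covers* $T$ if $V_T$ is a clique of $F$. Define $\chi(D)$ by

$$\frac1{\chi(D)}=\max_\lambda\min_T\lambda\{F:F\text{ covers }T\}=\min_\mu\max_F\mu\{T:F\text{ covers }T\}.\tag{3}$$

Here $F$ ranges over chordal spanning subgraphs of $H$, $\lambda$ over distributions on them, and $\mu$ over distributions on patterns. The two expressions agree by the minimax theorem.

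**Theorem 5.** *For every network, $\kappa(D)=\log\chi(D)$. The value is attained by a coherent observed law with finitely many outcome levels.*

The lower bound is the substantial part. It requires a single coherent family for which no assignment of counterfactuals explains more patterns than some chordal subgraph covers.

## 5. Implications for I.I.D. Settings

As observed in [9], the units of a block may instead be the $n$ scheduled visits of one patient. Suppose that attendance can influence the next $L$ measurements, where $1\le L\le n-1$. Then $k\to i$ exactly when $0<i-k\le L$.

In this design, *MAR is testable if and only if $n\ge4$ and $L\le n-2$.* Under these conditions the edges $1\to2$ and $n-1\to n$ form a switch. Otherwise there are fewer than four visits or the affector sets are nested, and there is no switch.

For $L=1$, a pattern is dominating when the last visit is attended and no two consecutive visits are missed. Then $\gamma$ is the $(n+1)$st Fibonacci number and $N=2n-1$, so Theorem 3(a) gives

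$$\kappa(D)=n\log\frac{1+\sqrt5}{2}+O(\log n).$$

The available evidence grows linearly with the length of follow-up, although it is zero both without carry-over and with unrestricted carry-over.

## 6. Discussion

The joint law of all counterfactuals in a missingness interference model is generally not identified. We have shown that its existence still restricts the observed data under MAR, precisely when the affector network has a switch, and we have quantified the restriction. A rejection concerns the mechanism and the network together. As Scenario 3 shows, it may reflect an omitted affector.

Several questions remain. We have not determined $\kappa_d(D)$ exactly for a fixed small $d$, and the outcome space constructed for Theorem 5 is very large. The game (3) is also large, and we do not know the complexity of computing its value from $D$. Finally, our results concern population laws, and we have not studied the calibration of tests in finite samples.

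## Appendix A. Marginal Problems

A version $(i,M)$ is revealed exactly when the indicators of $\{i\}\cup\mathrm{aff}(i)$ take specified values. Pairwise consistent specifications have a common extension, so the cliques of $H$ are exactly the subsets of the sets $V_T$. A coherent family is therefore the same as a system of laws $Q^C$, one for each clique $C$, that is consistent under marginalization.

**Dominating patterns.** We have $V_T\subseteq V_{T'}$ if and only if $T'\subseteq T$ and no unit of $T\setminus T'$ affects a unit outside $T$. Hence the maximal cliques of $H$ correspond one-to-one to the dominating patterns.

**Chordal graphs.** A graph is chordal if and only if its vertices can be ordered so that the earlier neighbors of each vertex form a clique [19]. This gives the following case of Vorob'ev's theorem [11].

**Lemma 1.** *If $F$ is a chordal spanning subgraph of $H$ and $Q$ is coherent, some target law $q^F$ satisfies $q^F_T=Q_T$ for every $T$ covered by $F$.*

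*Proof.* In such an order, draw each $X_v$ from its conditional law under $Q$ given its earlier neighbors. Any clique of $F$ lies in the clique formed by its last vertex and that vertex's earlier neighbors. By induction, every clique $C$ of $F$ has law $Q^C$. □

Coherent families always have signed extensions [20]. We use an explicit one.

**Lemma 2.** *Each coherent $Q$ is the family of margins of a signed measure $s_Q$ on $\mathcal Z^{\mathcal V}$. The measure $s_Q$ is continuous in $Q$, and is uniform when every $Q_T$ is uniform. For every MAR mechanism $\pi$, the product $\pi Q$ is a probability distribution.*

*Proof.* For each clique $C$, including the empty one, put

$$f_C(x)=\sum_{U\subseteq C}(-1)^{|C\setminus U|}d^{|U|}Q^U(x_U),\qquad s_Q=d^{-N}\sum_Cf_C.$$

Averaging $f_C$ over a coordinate $v\in C$ gives zero, because the terms for $U$ and $U\cup\{v\}$ cancel. The margin of $s_Q$ on $V_T$ is thus $d^{-|V_T|}\sum_{C\subseteq V_T}f_C$, which equals $Q_T$ by Möbius inversion. For the uniform family, only $f_\emptyset=1$ is nonzero. Finally, (1) gives

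$$\sum_{T,z}\pi_T(z)Q_T(z)=\sum_xs_Q(x)\sum_T\pi_T(x[T])=1.\qquad\square$$

Let $\pi,\pi'$ be MAR mechanisms, let $Q,Q'$ be coherent, and let $P=\pi Q$. Splitting the logarithm gives

$$\mathrm{KL}(P\,\|\,\pi'Q')=\mathrm{KL}(P\,\|\,\pi'Q)+\mathrm{KL}(P\,\|\,\pi Q').\tag{4}$$

By Lemma 2, both terms on the right are nonnegative.

## Appendix B. Proofs

### Proof of Theorem 1

**(a)** Let $Q$ maximize the stated objective over the compact set of coherent families. Since $P$ is positive and the uniform family has a finite objective, $Q$ is positive. Let $\delta^x$ be the family of margins of the point mass at $x$. Then $Q+t(\delta^x-Q)$ is coherent for small $t$ of either sign. Setting the derivative at $t=0$ to zero gives

$$\sum_T\frac{P(T,x[T])}{Q_T(x[T])}=1\qquad\text{for every }x.$$

So $\pi=P/Q$ is a MAR mechanism. If also $P=\pi'Q'$, then both terms on the right of (4) vanish, whence $\pi'=\pi$ and $Q'=Q$. The remaining claims follow from uniqueness.

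By compactness and approximation, an observed law that is not positive also has a factorization $\pi Q$, though it need not be unique.

**(b)** Let $P^0$ have uniform patterns and uniform outcomes, and suppose positive laws $P^t$ converge to $P^0$. Every limit point of their factors $(\pi^t,Q^t)$ is a factorization of $P^0$, so $Q^t$ converges to the uniform family. By Lemma 2, $s_{Q^t}$ is eventually positive, and then $P^t\in\mathcal M_d(D)$. Thus $P^0$ is an interior point.

**(c)** Apply (4) with $\pi=\mu$ and $Q'=(q_T)$. The first term on the right is minimized at $\pi'=\mu$, which proves the first equality.

For a full law $p$ with observed law $P$ and target law $q$, the data processing inequality gives

$$I(\mathbf R;X)=\sum_T\mu_T\,\mathrm{KL}(p(\cdot\mid T)\,\|\,q)\ge\sum_T\mu_T\,\mathrm{KL}(Q_T\,\|\,q_T).$$

Conversely, take a minimizing $q$ and set $p(x\mid T)=Q_T(x[T])\,q(x\mid x[T])$ for $\mu_T>0$. This full law has observed law $P$, and

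$$I(\mathbf R;X)\le\sum_T\mu_T\,\mathrm{KL}(p(\cdot\mid T)\,\|\,q)=\sum_T\mu_T\,\mathrm{KL}(Q_T\,\|\,q_T).\qquad\square$$

### Two General Bounds

**Lemma 3.** *If a random chordal spanning subgraph of $H$ covers each dominating pattern with probability at least $1/c$, then $\kappa(D)\le\log c$.*

*Proof.* Every $V_T$ lies in a maximal clique, so the hypothesis holds for all patterns. Factor an observed law as $P=\pi Q$, and let $q$ be the average of the laws $q^F$ from Lemma 1. Then $q_T\ge Q_T/c$ pointwise for every $T$. Hence $\pi q\ge P/c$, and $\mathrm{KL}(P\,\|\,\pi q)\le\log c$. □

Given a coherent $Q$, say that $x$ *fits* $T$ if $Q_T(x[T])>0$.

**Lemma 4.** *If the patterns fitted by any one $x$ have $\mu$-probability at most $w$, then $e(\mu Q)\ge\log(1/w)$.*

*Proof.* For every target law, $\mathrm{KL}(Q_T\,\|\,q_T)\ge-\log q(X\text{ fits }T)$. By Jensen's inequality, the $\mu$-average of these divergences is at least

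$$-\log\sum_T\mu_T\,q(X\text{ fits }T)\ge-\log w.$$

Now apply Theorem 1(c). □

The hypothesis of Lemma 4 is preserved when unused outcome levels are added, since replacing an unused level in $x$ by a used one cannot destroy a fit.

### Proof of Theorem 2

**1 implies 2.** By Lemma 1, it suffices to show that $H$ is chordal. Order the versions $(i,M)$ by increasing $|M|$. Let $(j,L)$ be an earlier neighbor of $(i,M)$, and let $T$ reveal both. Then

$$i,j\notin T,\qquad M=T\cap\mathrm{aff}(i),\qquad L=T\cap\mathrm{aff}(j).$$

Suppose $L\not\subseteq M$. Since $|L|\le|M|$, there are $l\in L\setminus M$ and $k\in M\setminus L$. Both lie in $T$, so $k\to i$, $l\to j$, $k\not\to j$ and $l\not\to i$, and the four units are distinct. This is a switch, a contradiction.

Hence $L\subseteq M\subseteq T$. It follows that $j\notin M$ and $M\cap\mathrm{aff}(j)=L$, so the pattern $M$ reveals $(j,L)$. All earlier neighbors of $(i,M)$ therefore lie in the clique $V_M$, and $H$ is chordal.

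**2 implies 3.** Every observed law factors as $\pi Q$ with $Q$ coherent, and $Q$ is realizable by assumption.

**3 implies 1, and the lower bound.** Let $k,i,l,j$ be a switch. Under $Q_T$, let the recorded outcomes be uniform bits, conditioned on

$$Z_i\oplus Z_j=\mathbb I(k\in T)\,\mathbb I(l\in T)$$

when both $i$ and $j$ are present. A margin that omits $i$ or $j$ is uniform. In a margin that includes both, the right side is determined by their versions, because $k\to i$ and $l\to j$. So $Q$ is coherent.

Let $\mu$ be uniform on the four subsets of $\{k,l\}$. On these patterns, the version of $i$ depends only on whether $k$ is absent, and that of $j$ only on whether $l$ is absent. As in Scenario 3, no $x$ fits all four. Lemma 4 gives $\kappa_d(D)\ge\log(4/3)>0$. □

### Proof of Theorem 3

**Lower bounds.** Let $d>2^\gamma$ be prime and take $\mathcal Z=\mathbb F_d$. For dominating $T$, let $a_T\in\mathbb F_d^{\mathcal V}$ be the incidence vector of $V_T$. For each linearly dependent set of these vectors, fix one nontrivial relation $\sum_Tc_Ta_T=0$ supported on that set. There are fewer than $d$ such sets, and fewer than $d$ hyperplanes cannot cover $\mathbb F_d^\gamma$. So there is a vector $(f_T)$ with $\sum_Tc_Tf_T\ne0$ for every chosen relation.

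For dominating $T$, let $Q_T$ be uniform on the solutions of $\sum_{v\in V_T}z_v=f_T$. For other $T$, let $Q_T$ be uniform. If $T$ is dominating and $T'\ne T$, then $V_T\cap V_{T'}$ is a proper subset of $V_T$. All shared margins are therefore uniform, and $Q$ is coherent.

By the choice of $(f_T)$, the dominating patterns fitted by any one $x$ have linearly independent incidence vectors. Lemma 4, with $\mu$ uniform on dominating patterns, gives

$$\kappa(D)\ge\log\frac{\gamma}{\operatorname{rank}\{a_T\}}.$$

The rank is at most $N$, which proves the lower bound in (a).

In (c), a dominating pattern is a tuple $(T_1,\dots,T_m)$ of dominating patterns of the components, so $\gamma=\prod_j\gamma_j$. Fix one such tuple $S$. Writing $a_{T_j}$ for an incidence vector within component $j$, we have

$$a_T=a_S+\sum_j(a_{T_j}-a_{S_j}).$$

The rank is thus at most $1+\sum_j(\gamma_j-1)$.

**Upper bounds in (a).** A single clique together with isolated vertices is chordal. Choosing a maximal clique uniformly gives $\kappa(D)\le\log\gamma$ by Lemma 3.

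Next put $c=\sum_i2^{n-1-|\mathrm{aff}(i)|}$. A version of unit $i$ is revealed by $2^{n-1-|\mathrm{aff}(i)|}$ patterns, so each pattern shares a version with at most $c-1$ others. Greedy coloring splits the patterns into at most $c$ classes, within each of which the sets $V_T$ are disjoint. A disjoint union of cliques is chordal. Choosing a class uniformly gives $\kappa(D)\le\log c$.

**Part (b).** Here $N=n2^\Delta$, so (a) gives the lower bound. If $2^\Delta\le n$, then $\gamma\le n\gamma/2^\Delta$, and the upper bound follows. Suppose $2^\Delta>n$. A uniform random pattern fails to be dominating with probability at most $n2^{-\Delta-1}<1/2$. Hence $\gamma\ge2^{n-1}$, and $c=n2^{n-1-\Delta}\le n\gamma/2^\Delta$.

**Upper bound in (c).** The graph $H$ consists of the graphs $H_j$ of the components, with all edges between different components present. Each $H_j$ is chordal by the proof of Theorem 2. Choose a dominating pattern $S$ uniformly and put $B=V_S$. Obtain $F$ from $H$ by deleting each edge whose endpoints are both outside $B$ and lie in different components.

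We check that $F$ is chordal. Consider a chordless cycle of length at least four. If it had vertices outside $B$ in two different components, each of the two arcs between them would meet the clique $B$, giving a chord. So its vertices outside $B$ lie in one component $j$. A vertex of $B$ from another component would be adjacent to every other vertex of the cycle. Hence the cycle lies in $H_j$, which is impossible.

The graph $F$ covers every dominating pattern that differs from $S$ in at most one component. A fixed dominating pattern has this property with probability $\{1+\sum_j(\gamma_j-1)\}/\gamma$. Lemma 3 completes the proof. □

### Proof of Theorem 4

The upper bound is in Theorem 3(a). For the lower bound, put

$$g=\Big\lfloor\frac{\log_2d}{(\Delta+1)(2\Delta+1)}\Big\rfloor\le n.$$

If $g=0$, then $d$ is bounded in terms of $\Delta$. The claim then follows from $\kappa_d(D)\ge0$ and $\gamma\le2^n$ by taking $C_\Delta$ large. So assume $g\ge1$, and set

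$$\ell=4^\Delta,\qquad b=(2\ell)^g,\qquad s=2\ell(2\Delta+1)g^2.$$

Then $b^{\Delta+1}\le d$ and $b^{2g\ell}=2^s$. Partition the units into $\lceil n/g\rceil$ groups of size at most $g$.

**Choosing constraints.** A *list system* for a group $G$ assigns a list $L_{k,a}$ of $\ell$ elements of $\mathbb Z_b$, with repeats allowed, to each $k\in G$ and $a\in\{0,1\}$. We claim that there is a function $f_G:\{0,1\}^G\to\mathbb Z_b$ such that, for every list system, at most $s$ values of $\mathbf r_G$ satisfy

$$f_G(\mathbf r_G)\in\sum_{k\in G}L_{k,r_k}.\tag{5}$$

Choose $f_G$ uniformly at random. For a fixed list system, the events (5) are independent across $\mathbf r_G$, and each has probability at most $\ell^g/b=2^{-g}$. The probability that at least $s+1$ of them occur is at most

$$\binom{2^g}{s+1}2^{-g(s+1)}\le\frac1{(s+1)!}.$$

There are at most $2^s$ list systems, and $2^s<(s+1)!$ because $s\ge2$. A union bound proves the claim.

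**The coherent family.** Under pattern $\mathbf r$, draw $(Y_1,\dots,Y_n)$ uniformly from $\mathbb Z_b^n$ subject to

$$\sum_{k\in G}Y_k=f_G(\mathbf r_G)\qquad\text{for every group }G.$$

A present unit $i$ has outcome $(Y_k:k\in\{i\}\cup\mathrm{aff}(i))$, which takes at most $d$ values. For any set $B$ of units, $Y_B$ is uniform subject to the constraints of the groups contained in $B$. Its law thus depends only on $\mathbf r_B$. A version determines $r_k$ for each $Y_k$ that it reports, so the family is coherent.

**Counting fitted patterns.** Fix $x$. At most $(\Delta+1)2^\Delta\le\ell$ versions report $Y_k$. Let $L_{k,a}$ contain the values of $Y_k$ that $x$ assigns to those among them with $r_k=a$.

In a dominating pattern, every $Y_k$ is reported by some revealed version. If $x$ fits such a pattern, then (5) holds for every group. Hence $x$ fits at most $s^{\lceil n/g\rceil}$ dominating patterns, and Lemma 4 gives

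$$\kappa_d(D)\ge\log\gamma-\frac{2n}{g}\log s.$$

The last term is at most $C_\Delta\,n\log\log d/\log d$ for a suitable $C_\Delta$. □

### Proof of Theorem 5

The upper bound follows from Lemma 3 with an optimal $\lambda$ in (3). For the lower bound, we construct a coherent family such that the patterns fitted by any one $x$ are all covered by a single chordal subgraph. Lemma 4 with an optimal $\mu$ in (3) then gives the theorem.

The construction adapts the unwinding of induced cycles that Hubička, Konečný and Nešetřil [21] use to extend partial automorphisms. Here it is applied to the support of a coherent family.

**Support graphs.** For a coherent $Q$ on an outcome space $\mathcal Z$, let $\widehat H_Q$ be the graph on $\mathcal V\times\mathcal Z$ that joins $(u,a)$ to $(v,b)$ when $uv$ is an edge of $H$ and $Q^{\{u,v\}}(a,b)>0$. For an assignment $x$, let $H_Q(x)$ be the subgraph induced on the points $(v,x_v)$, regarded as a spanning subgraph of $H$. It covers every pattern that $x$ fits.

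**One refinement.** Let $\Gamma$ be the set of chordless cycles of length at least four in $\widehat H_Q$, and mark one edge on each. We define a family $Q'$ on the outcome space $\mathcal Z\times\{0,1\}^\Gamma$.

For a clique $C$ of $H$, first draw $z\sim Q^C$. The points $(v,z_v)$, $v\in C$, form a clique of $\widehat H_Q$. This clique meets a cycle $\sigma\in\Gamma$ in at most two vertices, which are consecutive on $\sigma$ if there are two. Independently for each $\sigma$, draw bits $(\beta_{v,\sigma}:v\in C)$ uniformly, subject to

$$\beta_{u,\sigma}\oplus\beta_{v,\sigma}=\mathbb I\big(\{(u,z_u),(v,z_v)\}\text{ is the marked edge of }\sigma\big)\tag{6}$$

if two distinct points $(u,z_u)$ and $(v,z_v)$ lie on $\sigma$. Version $v$ has outcome $(z_v,(\beta_{v,\sigma})_{\sigma\in\Gamma})$.

For each $\sigma$ there is at most one constraint, and summing out either bit in it leaves the other uniform. Deleting a version from $C$ therefore gives the same construction for the smaller clique. So $Q'$ is coherent.

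For any assignment $x'=(x,\beta)$, we have $H_{Q'}(x')\subseteq H_Q(x)$. Suppose $H_Q(x)$ is not chordal. Being an induced subgraph of $\widehat H_Q$, it contains some $\sigma\in\Gamma$. Adding (6) around $\sigma$ gives $0=1$, so some edge of $\sigma$ is missing from $H_{Q'}(x')$. The inclusion is then strict.

**Iteration.** Start with the family on a one-point outcome space and refine it $E$ times, where $E$ is the number of edges of $H$. The final outcome space is finite. An assignment $x$ for the final family projects to an assignment at every earlier stage, and the corresponding support graphs form a chain

$$H=F_0\supseteq F_1\supseteq\dots\supseteq F_E.$$

If none of $F_0,\dots,F_{E-1}$ is chordal, then each step removes an edge, so $F_E$ has no edges and is chordal. In all cases some $F_t$ is chordal. It contains $F_E$, and hence covers every pattern that $x$ fits. □
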